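# Sampling Better Collective Decisions: Approximate Counting under $m$ Vote-Count Constraints in Time $2^{O(m^{1+\delta})}\cdot\mathrm{poly}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A community votes on $m$ binary issues, and some of its $n$ members are unsure where their interests lie. Alouf-Heffetz, Bulteau, Elkind, Talmon and Teh asked whether a benevolent party can secure the majority-preferred outcomes by educating agents, appointing a committee, or arranging delegations. We ask how many interventions succeed, and whether one can be drawn by a fair lottery.

For education and committees, successful interventions can be counted to relative error $\varepsilon$, and sampled within total variation distance $\varepsilon$ of uniform, in randomized time $2^{O(m^{1+\delta})}\mathrm{poly}(n,1/\varepsilon)$, for every fixed $\delta>0$. This follows from a general theorem. With the same dependence on $m$, we approximate the probability that independent bits with given rational biases satisfy $m$ linear inequalities with coefficients in $\{-1,0,1\}$, however small this probability is. For delegation, in contrast, deciding whether any intervention succeeds is NP-hard already with $O(\log n)$ issues.

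## 1 Introduction

A housing cooperative has to settle a dozen questions about a renovation. Many residents have not followed the plans and could vote against their own interests. The manager therefore proposes to leave the decisions to a panel, chosen so that it is certain to decide as a fully informed membership would. Many panels have this property, and a hand-picked one would invite suspicion. The natural remedy is a lottery among all of them. But drawing random panels until a suitable one appears will not do, since suitable panels may be exponentially rare.

The manager could instead mail an explanation to every resident. Each resident reads it with some probability, and the manager wants to know the chance that all the votes then come out right. A single reader affects many votes at once, so the issues cannot be analyzed separately.

Alouf-Heffetz et al. [1] introduced a model for such situations. They showed that deciding whether a successful intervention exists is NP-complete, and gave algorithms whose running time is doubly exponential or worse in the number of issues. They also proposed probabilistic education as a topic for further work. Both of the manager's questions go beyond existence: they concern the distribution of successful interventions.

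### 1.1 Our Contribution

Our main result (Theorem 2) concerns $m$ linear inequalities with coefficients in $\{-1,0,1\}$ over independent random bits. For every fixed $\delta>0$, we approximate the probability that they all hold, and sample approximately from the conditional distribution, in randomized time $2^{O(m^{1+\delta})}$ times a polynomial. No assumption is made on margins, on the rank of the system, or on the size of the probability. This answers both of the manager's questions (Corollary 1).

The algorithm starts from a maximum-entropy Gaussian estimate. That estimate can be wrong by an exponential factor because of arithmetic obstructions such as parity. We describe obstructions by Fourier frequencies and branch on the one whose value is most predictable. The main lemma (Lemma 5) shows that this choice loses a negligible fraction of the solutions, even when all solutions lie far in the tail of the maximum-entropy distribution. After a number of branchings nearly linear in $m$, up to factors of $\log\log n$, the Gaussian estimate is valid.

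We also show that delegation is NP-hard with $O(\log n)$ issues (Theorem 1). So it admits no comparable algorithm unless NP has randomized quasi-polynomial algorithms.

### 1.2 Related Work

Dynamic programming computes our probability exactly in time $n^{O(m)}$. Dadush et al. [6] count the nonnegative integer solutions of $m$ equations with coefficients bounded by $\Delta$ in about $(n\Delta)^m$ operations. Morris and Sinclair [18] and Dyer [8] approximately count multidimensional knapsack solutions, allowing large nonnegative coefficients. All these bounds have $m$ in the exponent of $n$. We know of no earlier bound $2^{\mathrm{poly}(m)}\mathrm{poly}(n)$ for our counting problem.

For feasibility, Eisenbrand and Weismantel [9] obtain $2^{\tilde O(m^2)}\mathrm{poly}(n)$, and Chen, Mao and Zhang [4] improve the dependence on the coefficient size. The ILP Hypothesis of Rohwedder and Węgrzycki [19] says that the exponent $2$ is optimal. Our estimate also decides feasibility and so contradicts that hypothesis, but our subject is the stronger task of counting and sampling.

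The Gaussian estimate is due to Barvinok and Hartigan [2], who prove it under conditions on the system. We branch until suitable conditions hold. Branching on nearly constant integer quantities goes back to Lenstra [17]. Our schedule adapts the logarithmic method of Bentley and Saxe [3], and the final boosting step is due to Sinclair and Jerrum [20].

Flanigan et al. [11] study lotteries over panels that meet quotas. Balancing delegated weight is known to be hard when the delegation graph is given explicitly [7, 13]. Our reduction generates a hard graph from opinions on logarithmically many issues.

## 2 Preliminaries

**Voting instances.** We follow [1]. There are $n$ agents and $m$ proposals. Each proposal is either beneficial or not for each agent, and the agent is either certain or uncertain about it. A certain agent votes in her interest, while an uncertain agent may vote either way. Proposals are decided by majority, and ties may go either way. An outcome is *correct* if it is in the interest of at least half of all agents. A proposal is *secured* if only correct outcomes can occur.

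**Interventions.** Educating an agent makes her certain about everything. Appointing a committee discards the votes of the other agents.

Agent $i$ is *willing to delegate* to $j$ if they disagree on no proposal about which both are certain, and $j$ is certain about more proposals than $i$. Each agent may choose one such $j$. Following these choices leads to her *guru*, whose beliefs she adopts.

Correctness always refers to the original population. The problems EAP and DAP ask whether $\lambda$ proposals can be secured by educating, respectively discarding, at most $\kappa$ agents. The problem CLD asks the same for delegation, without a budget.

### Algorithmic Challenges

> **Joint Success Probability (JSP)**
> **Input:** $A\in\{-1,0,1\}^{m\times n}$, $b\in\mathbb Z^m$, and the rational means of independent bits $X_1,\dots,X_n$.
> **Task:** Estimate $Z=\Pr[AX\ge b]$ and, if $Z>0$, sample $X$ conditioned on $AX\ge b$.

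A proposal on which the population is exactly tied is always secured. For any other proposal, being secured is one inequality of the above form.

- If $X_i$ indicates that $i$ is educated, then more than $n/2$ agents must be on the majority side and either certain or educated.
- If $X_i$ indicates that $i$ is on the committee, then we need $\sum_i\pm X_i\ge1$, with a plus sign exactly for the certain agents on the majority side.

Negations of these conditions, and the budget, are also inequalities of this form.

**Notation.** Let $\langle x\rangle\in[-\frac12,\frac12)$ be $x$ reduced modulo $1$, and put $\|x\|=|\langle x\rangle|$ and $e(x)=e^{2\pi\mathrm i x}$. The symbol $\equiv$ means congruence modulo $1$. A *signed sum* has coefficients in $\{-1,0,1\}$.

## 3 Intractability Results

**Theorem 1.** *CLD is NP-hard even when $m=O(\log n)$ and $\lambda=m$.*

*Proof.* We reduce from Vertex Cover on graphs $(V,E)$ of maximum degree three [12]. Let $N=|V|\ge2$, and let $\kappa\le N$ be the required cover size. Color the graph properly with four colors. Give the vertices distinct nonzero codewords of length $h=\lceil\log_2(N+1)\rceil$.

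Create a block of $h$ proposals for each color. The *code* of an edge places the codeword of each endpoint in the block of that endpoint's color, and zeros in the other blocks. Add proposals $g_0,g_1,g_2,p_{\rm in},p_{\rm out}$ and $4h$ padding proposals.

The table lists the certain opinions of the *ordinary* agents. All other proposals are beneficial for them, but they are uncertain about these.

| Agents | Blocks | Supports | Opposes | Padding supported |
|---|---|---|---|---|
| $N$ followers per edge | edge code | | $g_0,g_1$ | $0$ |
| one per edge | edge code | | $g_0,g_2$ | $1$ |
| one per vertex | own codeword, own block | $g_1$ | $g_0$ | $3h+2$ |
| in-sink | | $g_1,g_2,p_{\rm in}$ | $g_0,p_{\rm out}$ | $4h$ |
| out-sink | | $g_1,g_2,p_{\rm out}$ | $g_0,p_{\rm in}$ | $4h$ |

Followers, edge agents, vertex agents and sinks are certain about $4h+2$, $4h+3$, $4h+4$ and $4h+5$ proposals, respectively. Hence the possible delegations go from a follower to her edge, from an edge to an endpoint, and from a vertex to either sink.

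Put $t_{\rm in}=1+\kappa+(N+1)|E|$ and $t_{\rm out}=1+N-\kappa$. There are $N_0=t_{\rm in}+t_{\rm out}$ ordinary agents. Add $N_0+1$ fully certain agents who support everything, except that $t_{\rm in}$ of them oppose $p_{\rm in}$ and $t_{\rm out}$ of them oppose $p_{\rm out}$. They disagree with all ordinary agents on $g_0$, so they take part in no delegation.

Approval is the only correct outcome on every proposal, and all proposals other than $p_{\rm in},p_{\rm out}$ are always secured. These two are secured exactly when the sinks are the gurus of $t_{\rm in}$ and $t_{\rm out}$ agents, respectively.

Suppose that they are secured. Then every ordinary agent ends at a sink. An edge agent and her followers would overload the out-sink, so they all end at the in-sink. The $\kappa$ vertices that end there therefore cover every edge. Conversely, a cover of size $\kappa$ gives such delegations. Finally, $m=8h+5$. ∎

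## 4 Fixed-Parameter Approximation in $m$

**Theorem 2.** *Fix $\delta>0$. There is a randomized algorithm for JSP that estimates $Z$ within a factor $1\pm\varepsilon$ with probability at least $3/4$ and, if $Z>0$, samples the conditional distribution within total variation distance $\varepsilon$. Its running time is $2^{O(m^{1+\delta})}$ times a polynomial in the input length and $1/\varepsilon$.*

**Corollary 1.** *With the same guarantees, we can:*

1. *count and sample the solutions of an EAP or DAP instance;*
2. *estimate the probability that at least $\lambda$ proposals are secured when agents are educated, or are present, independently with given rational probabilities.*

*Proof.* Split the event according to the set of secured proposals. This gives at most $2^m$ disjoint events, each an instance of JSP with at most $m+1$ rows. Estimate each with high confidence. To sample, choose one in proportion to its estimate. For part 1, all means are $1/2$. ∎

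The main work is a rough deterministic estimate.

**Proposition 1.** *For fixed $\delta>0$ there is $K=2^{O(m^{1+\delta})}n^{O(1)}$ such that a number $\hat Z\in[Z/K,KZ]$ can be computed deterministically in time $K$ times a polynomial in the input length.*

*Proof of Theorem 2 from Proposition 1.* We use the tree walk of [20]. Assume $Z>0$. For a prefix $u$, let $Z(u)$ be the probability that $X$ extends $u$ and $AX\ge b$. Consider the tree of prefixes with $Z(u)>0$. Give the edge above $u$ the weight $\hat Z(u)$, using exact values for complete assignments.

In the stationary distribution of the lazy walk, complete assignments have total mass at least $1/(2nK)$ and occur in the desired proportions. The subtree at $u$ has total weighted degree at most $2nK^2\hat Z(u)$. Thus the conductance is $\Omega(1/(nK^2))$, and the walk mixes in time polynomial in $K$, the input length and $\log(1/\varepsilon)$ [20]. Repeating it until it ends at a complete assignment gives the sampler.

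To estimate $Z$, fix the bits successively to values of conditional probability at least $1/3$, and estimate these probabilities by sampling [16]. ∎

### Parameters

Fix an integer $L\ge2$ with $1/L<\delta$. Let $d$ be the least power of two exceeding both $(m+\log_2n)^3$ and a sufficiently large constant depending on $L$. Set
$$\Gamma_0=d^{45},\quad C=r=d^{46},\quad C'=d^{47},\quad \varepsilon_0=d^{-50},\quad \gamma=d^{-53},$$
$$\tau_\ell=d^{-103\cdot3^\ell},\quad \rho=\tau_{L-1},\quad H=\rho^{-3},\quad M=\rho^{-4},\quad T=m\log_2M.$$
We work in dimensions $k\le m+T=O(m\log d)$, so
$$k\log(nM)=o(d).\tag{1}$$

### Coins and Counters

A *coin* is a random bit. A *counter* has the negative binomial law
$$f(s)=\binom{s+r-1}{s}q^s(1-q)^r,\qquad s=0,1,\dots$$
Counters will serve as slack variables.

**Lemma 1.** *Up to a factor $d^{O(m)}$ in time and accuracy, estimating $Z$ reduces to estimating $\Pr[AX-Y=b]$, where $Y_1,\dots,Y_m$ are independent counters.*

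*Proof.* We may assume that all means lie in $(0,1)$ and that $|b_j|\le n$. Then slacks lie in $[0,2n]$. For an integer $s_0\ge0$, choose $q=(s_0+1)/(s_0+r)$. We have
$$\frac{f(s+1)}{f(s)}=1-\frac{(r-1)(s-s_0)}{(s_0+r)(s+1)}.$$
So $f\le f(s_0)$ everywhere, and $f\ge f(s_0)/2$ on the window $[s_0,s_0+s_0/r]$. A family of $O(r\log(2n))$ windows covers the integers in $[0,2n]$.

For each choice of one window per row, divide $\Pr[AX-Y=b]$ by the product of the $m$ numbers $f(s_0)$. Each resulting number is at most $Z$, and their sum is at least $2^{-m}Z$. Take the largest. ∎

A coin or counter is determined by its mean $u$. Write $\sigma^2(u)$ for its variance and define $J(u)$ as follows:

- for a coin, $\sigma^2(u)=u(1-u)$ and $J(u)=1$;
- for a counter, $\sigma^2(u)=u(1+u/r)$ and $J(u)=1+u/r$.

In both cases $\sigma^2\le uJ$ and $J\le1+\sigma/\sqrt r$. The moment generating functions are $1-u+ue^z$ and $(1-u(e^z-1)/r)^{-r}$. They give
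$$|\mathbb E\,e(\varphi X)|\le\exp\big(-4\min\{\sigma^2\|\varphi\|^2,\ r/16\}\big)\tag{2}$$
and, for complex $z$ with $|z|J$ below a small absolute constant,
$$\ln\mathbb E\,e^{z(X-u)}=\tfrac12\sigma^2z^2\big(1+O(|z|J)\big).\tag{3}$$

Both families are closed under *tilting*, that is, reweighting by $e^{sX}$. Tilting moves the mean from $p$ to $x$, where $s=\int_p^x du/\sigma^2(u)$. The Kullback–Leibler divergence between the two laws is
$$D(x\|p)=\int_p^x\frac{x-u}{\sigma^2(u)}\,du.$$
No law with mean $x$ has smaller divergence from the law with mean $p$.

For a vector $p$ of means, let $\Pr_p$ be the product law, and let $D(x)=\sum_iD(x_i\|p_i)$. This function is convex. For every convex set $\mathcal C$,
$$\Pr\nolimits_p[X\in\mathcal C]\le\exp\big(-\inf_{x\in\mathcal C}D(x)\big).\tag{4}$$
Indeed, the conditional law has its mean in $\mathcal C$, and its divergence is at least the sum of the divergences of its marginals [5].

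## 5 Local Estimates

This section analyzes one node of the algorithm. Given vectors $\omega_s\in\mathbb R^{m+s-1}$ for $s\le t$, put $k=m+t$ and
$$\Lambda=\{u\in\mathbb R^k:\ u_1,\dots,u_m\in\mathbb Z,\ \ u_{m+s}\equiv\omega_s\cdot(u_1,\dots,u_{m+s-1})\text{ for all }s\}.$$
The first nonzero coordinate of a vector in $\Lambda$ is an integer. So, with $\Omega=[-\frac12,\frac12]^k$,
$$\int_\Omega e(\omega\cdot u)\,d\omega=\mathbf 1[u=0]\qquad(u\in\Lambda).\tag{5}$$
Call vectors $\omega,\omega'\in\mathbb R^k$ *equivalent frequencies* if $\omega\cdot u\equiv\omega'\cdot u$ on $\Lambda$. Reducing coordinates from last to first shows that every frequency has an equivalent in $\Omega$.

We have independent coins and counters $X_i$, $i\in F$, with $|F|\le n+m$ and columns $a_i\in\Lambda\cap[-1,1]^k$. Write $Ax=\sum_ix_ia_i$, $S=AX$ and $\varphi_\omega(i)=\langle\omega\cdot a_i\rangle$.

Let $\mathcal Q$ be a closed box with sides at most $M$, and let $R$ be the set of mean vectors $x$ with $Ax\in\mathcal Q$. We assume that $\sum_i x_i$ and $\sum_i\sigma^2(x_i)$ are at most $(nM)^3$ on $R$. Fix a target $v\in\Lambda\cap\mathcal Q$ and a positive vector $p\in R$ with $p_i\le0.6$ for all coins. Put
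$$B_\Gamma=\{x\in R:D(x)\le\Gamma\}.$$

A frequency $\omega$ is **$\Gamma$-rigid** if every $x\in B_\Gamma$ satisfies
$$\sum_ix_i\varphi_\omega(i)^2\le C,\qquad\Big|\sum_i(x_i-p_i)\varphi_\omega(i)\Big|\le C.$$
It is **resolved** if it has an equivalent $\eta$ such that $|\eta\cdot a_i|\le\varepsilon_0$ for all $i\in F$, and $|\eta\cdot(u-u')|\le\varepsilon_0$ for all $u,u'\in\mathcal Q$. In that case $\varphi_\omega(i)=\eta\cdot a_i$.

**Lemma 2.** *Any $d$ points of $\Omega$ have a nontrivial signed sum with sup-norm at most $\zeta=(nM)^{-4}$.*

*Proof.* Their subset sums lie in $(d/\zeta+1)^k$ cubes of side $\zeta$. By (1), this number is less than $2^d$. ∎

For a mean vector $y$ with $\sum_i\sigma^2(y_i)\le(nM)^3$, define
$$V_y(\omega)=\sum_i\sigma^2(y_i)\varphi_\omega(i)^2,\qquad \Sigma_y=\sum_i\sigma^2(y_i)a_ia_i^{\mathsf T},\qquad G_y=\det(I+\Sigma_y)^{-1/2}.$$
By (1), $G_y\ge e^{-o(d)}$. Call $\omega\in\Omega$ *$y$-quiet* if $V_y(\omega)\le d$.

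**Lemma 3.**

*(a) $\Pr_y[S=v]\le d^{O(k)}G_y$.*

*(b) Suppose that every $y$-quiet $\omega$ satisfies $|\varphi_\omega(i)|\le d^{-2}$ whenever $y_i>0$, and $\|\sum_iy_i\varphi_\omega(i)-\omega\cdot v\|\le1/16$. Then $\Pr_y[S=v]\ge d^{-O(k)}G_y\ge e^{-d}$.*

*Proof.* (a) We use Esseen's method [10]. Take the product of triangular densities on $[-\frac1{2k},\frac1{2k}]^k$. It is at most $(2k)^k$. Its Fourier transform is nonnegative and equals $1$ at the origin. On its support, $V_y(\omega)=\omega^{\mathsf T}\Sigma_y\omega$ and $|\omega|^2\le1/4$. By (2),
$$\Pr\nolimits_y[S=v]\le(2k)^k\,e\int_{\mathbb R^k}e^{-4\omega^{\mathsf T}(I+\Sigma_y)\omega}\,d\omega+e^{-r/4}\le d^{O(k)}G_y.$$

(b) By (5), the probability is the integral over $\Omega$ of
$$e\Big(\sum_iy_i\varphi_\omega(i)-\omega\cdot v\Big)\prod_i\mathbb E_y\,e\big(\varphi_\omega(i)(X_i-y_i)\big).$$
By (2), the frequencies that are not quiet contribute at most $e^{-4d}$ in absolute value.

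For quiet $\omega$ and $y_i>0$, we have $|\varphi_\omega(i)|J(y_i)\le d^{-2}+\sqrt{d/r}\le2d^{-2}$. By (3), the product equals $\exp(-2\pi^2V_y(\omega)+O(1/d))$. So the integrand has real part at least $\frac12e^{-2\pi^2V_y(\omega)}$.

The ellipsoid $\omega^{\mathsf T}(4I+\Sigma_y)\omega\le1$ lies in $\Omega$, has $V_y\le1$ throughout, and has volume at least $d^{-O(k)}G_y$. Its contribution dominates $e^{-4d}$ by (1). ∎

The next lemma says when the Gaussian estimate is valid.

**Lemma 4.** *If every $\Gamma_0$-rigid frequency is resolved, then $\Pr_p[S=v]$ is within a factor $d^{O(k)}$ of $G_p$.*

*Proof.* By Lemma 3 and the definition of "resolved", it suffices to show that every $p$-quiet $\omega$ is $\Gamma_0$-rigid. Let $x\in B_{\Gamma_0}$, and write $\Delta_i=|x_i-p_i|$ and $D_i=D(x_i\|p_i)$. The integral formula shows that $D_i$ is at least $\Delta_i^2/2$ divided by the largest variance between $p_i$ and $x_i$.

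- If $\Delta_i\le p_i$, this gives $D_i\ge\Delta_i^2/(10\sigma^2(p_i))$.
- If $\Delta_i>p_i$, it gives $D_i\ge\Delta_i/(4+4x_i/r)$. Since $D_i<r/16$, we have $x_i\le r$, and hence $D_i\ge\Delta_i/8$.

In both cases, $|\varphi_\omega(i)|\Delta_i\le\sigma^2(p_i)\varphi_\omega(i)^2+8D_i$. Therefore $\sum_i|\varphi_\omega(i)|\Delta_i\le d+8\Gamma_0$. Also $\sum_ip_i\varphi_\omega(i)^2\le3d$. Both rigidity conditions follow. ∎

For the main lemma we need two classical facts.

- *John's theorem* [21]. For every nonempty compact convex set $\mathcal K\subset\mathbb R^h$, there are $w\in\mathcal K$ and a centered, possibly degenerate, ellipsoid $\mathcal E$ with $w+\mathcal E\subseteq\mathcal K\subseteq w+h\mathcal E$.
- *Håstad's transference theorem* [15]. For every Euclidean norm on $\mathbb R^h$, with dual norm $N$, and every point $w$, there is a nonzero $c\in\mathbb Z^h$ with $\|c\cdot w\|\ge N(c)\operatorname{dist}(w,\mathbb Z^h)/(6h^2+1)$.

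**Lemma 5.** *Let $\Gamma\ge\Gamma_0$ be finite. If every $\Gamma$-rigid frequency is resolved, then $\Pr_p[S=v]\ge e^{-\Gamma/2}$.*

*Proof.* We construct a mean vector $y$ to which Lemma 3(b) applies, and then change measure back to $p$. Write $B=B_\Gamma$ and $x(E)=\sum_{i\in E}x_i$.

**Step 1: a representative point.** There is $z\in B$ such that, for every $\omega$,
$$\sum_iz_i\varphi_\omega(i)^2\le d^{25}\quad\Longrightarrow\quad\sum_ix_i\varphi_\omega(i)^2\le d^{29}\ \text{ for all }x\in B.\tag{6}$$

Suppose not. For $j=1,\dots,d$, choose $\omega^j\in\Omega$ and $x^j\in B$ violating (6) for
$$z=\big(x^1+\dots+x^{j-1}+(d-j+1)p\big)/d.$$
By Lemma 2, some $\omega^j$ is within $\zeta$ of a signed sum of later ones. The function $\omega\mapsto(\sum_ix^j_i\|\omega\cdot a_i\|^2)^{1/2}$ is even and subadditive. It is at most $d^{13}$ on each later $\omega^l$, and at most $1$ on vectors of sup-norm at most $\zeta$. So it is at most $d^{14}+1$ on $\omega^j$, a contradiction.

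**Step 2: removing exceptional variables.** Start with $E=\{i:p_i<e^{-\Gamma/d^2}\}$. If $i\in E$ and $x_i\ge\sqrt{p_i}$, then
$$D(x_i\|p_i)\ge\int_{p_i}^{\sqrt{p_i}/2}\frac{x_i/2}{2u}\,du\ge\frac{x_i\Gamma}{10d^2}.$$
Also $\sum_{i\in E}\sqrt{p_i}\le1$. Thus initially $x(E)\le11d^2$ for all $x\in B$.

Now repeat the following while possible. Choose $\chi\in\Omega$ with $\sum_{i\notin E}z_i\varphi_\chi(i)^2\le d^2$ that is not within $\zeta$ of a signed sum of the earlier choices. Add to $E$ every $i$ with $|\varphi_\chi(i)|>d^{-6}$.

By Lemma 2, this stops with $\chi_1,\dots,\chi_h$, where $h<d$. Each round adds at most $d^{14}$ to $z(E)$. Consequently
$$\sum_{i\in F}z_i\varphi_{\chi_j}(i)^2\le d^{15}\quad\text{for every }j.\tag{7}$$
By (6), each round adds at most $d^{41}$ to $x(E)$ for any $x\in B$. Hence
$$x(E)\le d^{43}\qquad(x\in B).\tag{8}$$

**Step 3: aligning the phases.** Let $\alpha\le0.1$ be a small absolute constant, to be fixed in Step 5. For $x\in B$, put
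$$\hat y(x)=(1-\alpha)p+\alpha(z+x)/2\in B.$$
Let $y(x)$ be $\hat y(x)$ with the coordinates in $E$ set to zero. Define the affine map $\Phi:B\to\mathbb R^h$ by
$$\Phi_j(x)=\sum_iy(x)_i\,\varphi_{\chi_j}(i)-\chi_j\cdot v.$$
We claim that some $\Phi(x)$ is within Euclidean distance $d^{-2}$ of $\mathbb Z^h$.

Suppose not. Apply John's theorem to $\Phi(B)$, obtaining a center $\Phi(x^0)$ and an ellipsoid $\mathcal E$. Put
$$N(c)^2=\big(\max_{w\in\mathcal E}c\cdot w\big)^2+d^{-4}|c|^2.$$
The ellipsoid with support function $N$ lies in the sum of $\mathcal E$ and the ball of radius $d^{-2}$. In the norm that it defines, $\Phi(x^0)$ therefore has distance more than $1$ from $\mathbb Z^h$. Håstad's theorem gives a nonzero integer vector $c$ with
$$\tfrac12\ge\|c\cdot\Phi(x^0)\|\ge\frac{N(c)}{7d^2}\ge\frac1{7d^4}.\tag{9}$$
It follows that $|c|_1\le d^5$ and that $c\cdot\Phi$ varies by at most $7d^3$ on $B$.

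Put $\omega=\sum_jc_j\chi_j$. We show that $\omega$ is $\Gamma$-rigid. By (7) and subadditivity, $\omega$ satisfies the premise of (6), which gives the first condition. For $i\notin E$ we have $\varphi_\omega(i)=\sum_jc_j\varphi_{\chi_j}(i)$, because the right side has absolute value at most $1/d$. So for $x\in B$, using (8),
$$\Big|\sum_i(x_i-p_i)\varphi_\omega(i)\Big|\le\frac2\alpha\,\big|c\cdot\Phi(x)-c\cdot\Phi(p)\big|+d^{43}\le C.$$

Thus $\omega$ is resolved, say by $\eta$. Then
$$c\cdot\Phi(x^0)\equiv\eta\cdot\big(A\hat y(x^0)-v\big)-\sum_{i\in E}\hat y(x^0)_i\,\eta\cdot a_i.$$
The right side has absolute value at most $\varepsilon_0(1+d^{43})$, contradicting (9). This proves the claim. Fix such an $x$ and put $y=y(x)$.

**Step 4: the target is likely under $y$.** Coins have $y_i\le0.7$. So $\sigma^2(y_i)\ge0.3y_i\ge0.15\alpha z_i$ for all $i\notin E$. By the stopping rule of Step 2, every $y$-quiet $\omega$ is therefore a signed sum of the $\chi_j$ plus a vector $\eta$ of sup-norm at most $\zeta$.

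For $i\notin E$, the phase $\varphi_\omega(i)$ equals the same signed sum of the $\varphi_{\chi_j}(i)$, plus $\eta\cdot a_i$. Its absolute value is at most $d^{-5}+k\zeta\le d^{-2}$. Moreover,
$$\Big\|\sum_iy_i\varphi_\omega(i)-\omega\cdot v\Big\|\le\sum_j\|\Phi_j(x)\|+|\eta\cdot(Ay-v)|\le\frac1d+k\zeta(M+d^{43})\le\frac1{16}.$$
Lemma 3(b) gives $\Pr_y[S=v]\ge e^{-d}$.

**Step 5: changing measure.** For $i\notin E$, let $s_i$ be the tilt from $p_i$ to $y_i$, and let $D_i=D(y_i\|p_i)$. By convexity, $\sum_{i\notin E}D_i\le\alpha\Gamma$. The log-likelihood ratio on these coordinates is
$$\Xi=\sum_{i\notin E}\big(s_i(X_i-y_i)+D_i\big).$$
Put $\nu=10d/\Gamma$. We claim that
$$\ln\mathbb E_y\,e^{\nu s_i(X_i-y_i)}=O(\nu D_i),$$
with an absolute constant independent of $\alpha$. Note that $y_i\ge p_i/2$. Note also that $\sigma^2$ changes by a bounded factor when its argument doubles, since coin means stay below $0.7$.

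- If $y_i\le2p_i$, the two integral formulas give $s_i^2\sigma^2(y_i)=O(D_i)$ and $|s_i|J(y_i)=O(1)$. The claim follows from (3).
- If $y_i>2p_i$, then $D_i\ge\frac{y_i}4\int_{p_i}^{3y_i/4}du/\sigma^2(u)=\Omega(s_iy_i)$. Since $p_i\ge e^{-\Gamma/d^2}$, we have $s_i\le2\Gamma/d^2$. Thus $\nu s_iJ(y_i)\le20/d+O(\nu\Gamma/r)=O(1/d)$. By (3), the left side of the claim is at most $\nu^2s_i^2y_iJ(y_i)=O(\nu D_i)$.

Hence $\mathbb E_y\,e^{\nu\Xi}\le e^{O(\alpha\nu\Gamma)}$. For $\alpha$ small enough, Markov's inequality gives
$$\Pr\nolimits_y[\Xi>\Gamma/4]\le e^{-\nu\Gamma/5}=e^{-2d}.$$
By (8), all variables in $E$ vanish under $\Pr_p$ with probability at least $e^{-2p(E)}\ge e^{-2d^{43}}$. Altogether,
$$\Pr\nolimits_p[S=v]\ge e^{-2d^{43}}\,e^{-\Gamma/4}\,(e^{-d}-e^{-2d})\ge e^{-\Gamma/2}.\qquad∎$$

## 6 The Branching Algorithm

We now estimate the probability in Lemma 1, which we again call $Z$. Treat coins and counters as one family $X$, in which counter $j$ has the column minus the $j$th unit vector. A *solution* is an outcome whose column sum is $b$.

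**Example 1.** Take many coins with columns $(1,1)$ and $(-1,1)$, and one coin with column $(0,1)$ and mean $2^{-n}$. If $b_1+b_2$ is odd, every solution uses this last coin, and the Gaussian estimate misses a factor of about $2^{-n}$. The frequency $(\frac12,\frac12)$ exposes the problem: its phase vanishes on every column but one. The algorithm records this phase as a new coordinate and treats the exceptional coin by dynamic programming.

### Nodes

A node at depth $t$ has frequencies $\omega_1,\dots,\omega_t$, defining $\Lambda$ as in Section 5. It has a set $F$ of *active* variables with columns in $\Lambda$. The other variables are *frozen*.

Certain assignments of the frozen variables are each paired with one *target* $v\in\Lambda$. The first $m$ coordinates of $v$ equal $b$ minus the contribution of that assignment. We store only the list $\mathcal L$ of targets and, for each target, the total probability $w(v)$ of its assignments.

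An outcome is a *member* of the node if its frozen part is paired with its active sum $S$. Members are solutions, so their probability satisfies
$$W=\sum_{v\in\mathcal L}w(v)\Pr[S=v]\le Z.$$
At the root, all variables are active, $\mathcal L=\{b\}$ and $w(b)=1$. We maintain two invariants:

- **(I1)** The last $t$ coordinates of every active column have absolute value at most $\tau_0$.
- **(I2)** On $\mathcal L$, each of the first $m$ coordinates varies by at most $H$ and has absolute value at most $2n+H$. Each other coordinate varies by at most $\gamma$.

By (I2), a target is determined by its first $m$ coordinates, so $|\mathcal L|\le(H+1)^m$. Let $\mathcal Q$ be the bounding box of $\mathcal L$, enlarged by $\gamma$ on every side. On the resulting region $R$, counters have means at most $3n+H+1$. This gives the size bounds assumed in Section 5.

### Tilting

For $\xi\in\mathbb R^k$, put
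$$U(\xi)=\mathbb E\,e^{\xi\cdot S}\sum_vw(v)e^{-\xi\cdot v}.$$
When this is finite, let $p$ be the means after tilting by $e^{\xi\cdot S}$, and let $\pi(v)$ be the distribution proportional to $w(v)e^{-\xi\cdot v}$. Then
$$W=U\sum_v\pi(v)\Pr\nolimits_p[S=v],\qquad\nabla\ln U=Ap-\sum_v\pi(v)v.\tag{10}$$

We compute $\xi$ with $|\nabla\ln U|\le\gamma$, which ensures that $p\in R$. This can be done whenever $W>0$. In that case $U\ge W\ge e^{-Q}$ for a polynomial $Q$ in the input length, while $U(0)\le1$. So the minimizer of the strongly convex function
$$\ln U(\xi)+\frac{\gamma^2}{16Q}|\xi|^2$$
has $|\xi|\le4Q/\gamma$ and $|\nabla\ln U|\le\gamma/2$. Its means are polynomially bounded. The ellipsoid method [14] approximates it well enough in time polynomial in the input length and $|\mathcal L|$. If this procedure fails, then $W=0$ and we discard the node.

Choose a *baseline* $\beta_i\in\{0,1\}$ with $|p_i-\beta_i|\le0.6$ for each coin, and put $\beta_i=0$ for each counter. When applying Section 5, we replace $X_i$ by $1-X_i$ and $a_i$ by $-a_i$ wherever $\beta_i=1$, and translate the targets and the box accordingly.

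### Choosing a Frequency

A *grid frequency* is a point of $\Omega\cap M^{-1}\mathbb Z^k$. It is *new* if its first $m$ coordinates are not, modulo $\mathbb Z^m$, a signed sum of the first $m$ coordinates of $\omega_1,\dots,\omega_t$.

For a grid frequency $\omega$, let $c_\omega$ be an integer within $1$ of $\sum_ip_i\varphi_\omega(i)$. Call $x$ *atypical* for $\omega$ if
$$\sum_{i:\,|\varphi_\omega(i)|>\rho}\varphi_\omega(i)^2\,|x_i-\beta_i|\ge C'\qquad\text{or}\qquad\Big|\sum_ix_i\varphi_\omega(i)-c_\omega\Big|\ge C',\tag{11}$$
with sums over $F$. The atypical points of $R$ form a union of three rational polytopes. Let $\Gamma(\omega)$ be the minimum of $D$ on this union, or $\infty$ if the union is empty.

By convex programming [14], compute $\Gamma(\omega)$ to additive error $1$ for every new $\omega$. If there is no new frequency, or all computed values are at most $\Gamma_0-1$, the node is a *leaf* and reports $UG_p$, to within a factor $2$. Otherwise, branch on a new frequency with the largest computed value.

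**Lemma 6.** *If $\Gamma(\omega)\le\Gamma$ for every new $\omega$, then every $\Gamma$-rigid frequency is resolved.*

*Proof.* Let $\omega'\in\Omega$ be $\Gamma$-rigid, and let $\omega$ be a grid frequency within $1/M$ of it in sup-norm. We first show that no $x\in B_\Gamma$ is atypical for $\omega$.

Since $k/M\le\rho/2$, the first sum in (11) is at most $4C$. Next,
$$\varphi_\omega(i)=\varphi_{\omega'}(i)+(\omega-\omega')\cdot a_i$$
unless $\|\omega'\cdot a_i\|\ge1/4$. By rigidity, the sum of $|x_i-p_i|$ over these exceptional indices is at most $32C$. Also $|(\omega-\omega')\cdot A(x-p)|\le2kH/M\le1$. So the second expression in (11) is $O(C)<C'$.

Thus $\Gamma(\omega)>\Gamma$, and $\omega$ is not new. Substituting the congruences that define $\Lambda$ shows that $\omega$ is equivalent to a vector $\mu$ whose first $m$ coordinates vanish and whose other coordinates have absolute value at most $1+t/2\le d$.

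Put $\eta=\mu+\omega'-\omega$, which is equivalent to $\omega'$. By (I1) and (I2), for $u,u'\in\mathcal Q$,
$$|\eta\cdot a_i|\le d^2\tau_0+k/M\le\varepsilon_0,\qquad|\eta\cdot(u-u')|\le3d^2\gamma+2kH/M\le\varepsilon_0.\qquad∎$$

### Branching

The depth is at most $T$. Indeed, after $t$ new frequencies have been chosen, their first $m$ coordinates have $2^t$ distinct subset sums in a group of size $M^m$.

Let $g$ be the least integer with $g^L>T$. Suppose that a node at depth $t-1$ branches on $\omega_t$. Let $g^\ell$ be the largest power of $g$ dividing $t$. Call the last $t\bmod g^{\ell+1}$ of the indices $1,\dots,t$ *recent*, and the others *old*. The index $t$ is always recent. The children are built as follows.

1. **Lift.** Append the coordinate $\varphi_{\omega_t}(i)$ to each active column. Replace each target $v$ by all vectors $(v,u)$ with $u\equiv\omega_t\cdot v$ and $|u-c_{\omega_t}|\le C'$.
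2. **Freeze.** Let $E$ contain the active variables $i$ with $|a_{i,m+s}|>\tau_\ell$ for some $s\le t$. Give each such $i$ the baseline $\beta_i$ that it had when one such $\omega_s$ was chosen. Extend the frozen assignments in all ways satisfying
$$\sum_{i\in E}|x_i-\beta_i|\le H_\ell:=d^{48}\tau_\ell^{-2},\tag{12}$$
and subtract $\sum_{i\in E}x_ia_i$ from their targets.
3. **Split.** Cut the range of each recent coordinate $m+s$ into intervals of length $\gamma/2$. Each nonempty cell is a child.

The weights in step 2 are computed by dynamic programming over $E$. A state records the deviation used so far and the vector $\sum(x_i-\beta_i)a_i\in\Lambda$. There are at most $M^{O(k)}$ states.

**Lemma 7.** *The children satisfy (I1) and (I2). A member of a branching node that is typical for the frequency chosen there and at each ancestor is a member of a child.*

*Proof.* Step 2 ensures (I1). The total deviation from the baselines along a branch is at most $TH_{L-1}\le H/2$. This gives (I2) for the first $m$ coordinates.

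A recent coordinate varies by at most $\gamma/2$ after step 3. If $s$ is old, then some earlier time $t'\ge s$ was divisible by $g^{\ell+1}$. Since that time, all active columns have had $|a_{i,m+s}|\le\tau_{\ell+1}=\tau_\ell^3$. So the current step increases the variation of coordinate $m+s$ by at most
$$2\tau_{\ell+1}H_\ell\le2d^{48}\tau_0\le\gamma/(2T).$$
Summing over the steps proves (I2). In particular, no frozen assignment has two targets in the same child.

A member that is typical at the current node has its lifted sum among the targets of step 1. The first condition in (11), at the node that chose $\omega_s$, bounds by $C'/\tau_\ell^2$ its deviation on the variables whose baseline comes from $s$. Summing over $s$ gives (12). ∎

### Proof of Proposition 1

Each recent coordinate is cut into at most $M$ intervals. Along a branch, the total number of recent indices is at most
$$\sum_{\ell<L}\frac{T}{g^\ell}\,g^{\ell+1}=LgT.$$
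So the number of nodes is at most
$$(T+1)M^{LgT}=\exp\big(O(m^{1+1/L}\log^3d)\big)\le e^d.$$
Each node takes time $M^{O(m+T)}=\exp(O(m\log^2d))$ times a polynomial in the input length.

At a leaf, Lemmas 6 and 4 apply to every target. By (10), the reported value is within a factor $d^{O(k)}$ of $W$.

Now consider a node that branches on $\omega$. If $\Gamma(\omega)=\infty$, it has no atypical members. Otherwise, put $\Gamma=\Gamma(\omega)+2$. Then $\Gamma\ge\Gamma_0$, and $\Gamma$ bounds the value of every new frequency. Lemmas 6 and 5, together with (10), give
$$W\ge Ue^{-\Gamma/2}.$$
The identity for $W$ in (10) remains valid when both sides are restricted to atypical members. By (4), these members therefore have probability at most
$$3Ue^{-\Gamma(\omega)}\le3e^{2-\Gamma/2}\,W\le e^{-2d}Z.$$

Summing over all nodes and applying Lemma 7, solutions of total probability at least $Z/2$ are members of leaves. Every leaf has $W\le Z$. So the largest reported value, or $0$ if there is no leaf, approximates $Z$ within a factor $\exp(O(m^{1+1/L}\log^3d))$. The overhead of Lemma 1 is absorbed in this bound.

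Finally, $\log d=O(\log(2m+\log n))$. If $\log n\le m^2$, then $m^{1+1/L}\log^3d=O(m^{1+\delta})$. Otherwise this quantity is $O((\log n)^{3/4}(\log\log(4n))^3)=O(\log n)$. This bounds both the running time and the approximation factor as claimed. ∎

## 7 Outlook

Successful education plans and committees can be approximately counted and sampled with an almost single-exponential dependence on the number of issues. Delegation is already NP-hard with logarithmically many issues. The constants in our algorithm are far too large for practical use.

Several questions remain open:

1. Can the exponent $m^{1+\delta}$ for counting and sampling be lowered to $O(m\log m)$?
2. Can the probability be computed exactly, or approximated to relative error $\varepsilon$ deterministically, in comparable time?
3. Does the result extend to education that spreads between agents, so that their indicators are dependent?
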